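# How Much Damping Does Max-sum Need? A Classification by Constraint Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping is the usual remedy when Max-sum fails to converge, and the damping factor is usually chosen by experiment. We determine how the structure of the constraints governs this choice in the worst case. Our setting is synchronous Max-sum with a constant damping factor, finite domains and finite costs. A class of problems is given by a degree bound and a set of cost functions, which may be positively scaled and augmented by unary terms.

Two properties, *frustration* and *branching*, divide these classes into four kinds. With neither, no damping is needed for almost all unary costs. With frustration alone, damping is needed and every positive factor suffices. With branching alone, for almost all unary costs, every factor above an instance-dependent threshold suffices. With both, some instance oscillates for every factor, even after small perturbations of its costs. In this last case, convergence and oscillation can be prescribed on any two disjoint closed sets of factors. The same holds with branching alone, provided that the oscillating set stays away from 1. In every branching class, the factors for which Max-sum ever visits an optimal solution can be confined to any given interval.

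## 1 Introduction

In a Distributed Constraint Optimization Problem (DCOP), agents choose values for their variables so as to minimize a sum of local costs. Max-sum [4] is an incomplete algorithm for this task, based on Belief propagation. It is exact on trees, but on graphs with cycles its messages may oscillate forever.

Damping replaces each message by a weighted average of its old and new values, with weight $\lambda$ on the old one. Cohen and Zivan [3] found that it greatly improves Max-sum. In their experiments, convergence became more frequent as $\lambda$ approached 1, and the best $\lambda$ changed with the type of the constraints, even on the same kinds of graphs. They pointed out that no theory predicts when the damped algorithm converges, and left open how to select $\lambda$ from the structure of the problem.

We answer the worst-case form of this question. We treat every degree bound and every set of finite-valued cost functions, of any arity and over any finite domain, closed under positive scaling and the addition of unary terms. Our contributions are the following:

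1. We classify these classes by the damping that they need (Theorem 1). The answer is none, any positive amount, an instance-dependent amount, or that no amount suffices. The first and third guarantees hold for almost all unary costs, and hence with probability one under continuously distributed tie-breaking preferences.
2. We show that convergence need not improve with $\lambda$. In a branching class, convergence and oscillation can be prescribed on disjoint closed sets of factors, robustly under perturbation of all costs. The only restriction is near $\lambda=1$, and it applies only to submodular constraints.
3. We show that the anytime framework [19] does not remove the dependence on $\lambda$ (Theorem 2). In a branching class, every interval contains all the factors that lead to the optimum of some instance, and at least one factor does.

## 2 Related Work

Cohen and Zivan [3] bounded the convergence time of Damped Max-sum on trees. Cohen, Galiki and Zivan [2] combined damping with the splitting of constraints. Zivan, Lev and Galiki [18] extended the single-cycle analysis of Weiss [16], and proved that a large enough factor gives convergence on adjacent symmetric cycles. Zaed, Lev and Zivan [17] further studied why damping helps.

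Other results restrict the constraints. Tarlow et al. [13] showed that an adaptive schedule with adaptive damping solves Boolean pairwise submodular problems. Park and Shin [12] proved convergence of the undamped algorithm to the optimum for Boolean variables of degree two, under an exchange condition, when the linear relaxation has a unique optimum and it is integral. Bayati et al. [1] used damping and nonexpansiveness to prove convergence of a dynamics closely related to Max-sum for matching. On the negative side, Heskes [6] showed that a minimum of the Bethe free energy can be an unstable fixed point of sum-product.

Several of our tools come from elsewhere. The graph on pairs of values, and the substance of Lemma 1, come from the complexity theory of valued constraints [10, 11]. The role of fan-out at degree two was identified by Feder [5]. Proposition 3 adapts an argument of Ishikawa [8]. Lemma 7 is in the spirit of Hirsch's almost-everywhere convergence theorem for cooperative systems [7], whose smoothness and irreducibility assumptions fail here. Koehler [9] used monotonicity to analyze sum-product on ferromagnetic models.

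To our knowledge, earlier work neither characterizes the constraints for which damping guarantees convergence nor describes how convergence can depend on $\lambda$.

## 3 Background

### 3.1 Distributed Constraint Optimization

An instance has variables $x_1,\dots,x_n$ over a finite domain $D$, unary costs $\theta_i:D\to\mathbb R$, and real-valued constraints, each on two or more distinct variables. The goal is to minimize the total cost. Constants can be added to make all costs non-negative.

Let $\Gamma$ be a set of functions $D^k\to\mathbb R$ of arities $k\ge2$, and let $d\ge2$. The class $\mathcal C(\Gamma,d)$ consists of the instances in which every variable occurs in at most $d$ constraints, and every constraint has the form
$$w f(x_{i_1},\dots,x_{i_k})+\sum_j p_j(x_{i_j}),\qquad f\in\Gamma,\quad w>0.$$
The unary functions $p_j$ and $\theta_i$ are arbitrary and do not count towards $d$. A *$\xi$-perturbation* of an instance changes every entry of every constraint and unary cost by at most $\xi$.

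### 3.2 Max-sum with Damping

Messages are vectors in $\mathbb R^D$ modulo constants, with norm $\|q\|=\max q-\min q$. The norm of a collection of messages is the largest of their norms. Given the variable-to-function messages $Q$, put
$$R_{f\to i}(a)=\min_{x:\,x_i=a}\Big(f(x)+\sum_{j\ne i}Q_{j\to f}(x_j)\Big),\qquad F(Q)_{i\to f}=\theta_i+\sum_{g\ne f}R_{g\to i}.$$
The map $F$ is continuous and piecewise affine, with finitely many pieces. It is bounded, since $\|R_{f\to i}\|\le\max f-\min f$.

For $\lambda\in[0,1)$ and $\delta=1-\lambda$, the algorithm is
$$Q^{t+1}=\lambda Q^t+\delta F(Q^{t-\kappa}),\qquad Q^t=0\ \text{ for }t\le0.\tag{1}$$
The case $\kappa=1$ is the schedule of [3], in which function-nodes take an iteration to respond. With $\kappa=0$ they respond at once. All results hold for both.

Each variable selects a value minimizing its *belief* $\theta_i+\sum_fR_{f\to i}$. Max-sum *converges* if $Q^t$ converges. It *oscillates* if $Q^t$ does not converge and some variable changes its selection infinitely often.

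Our constructions may use any initial messages $p_{i\to f}$. To see this, add $p_{i\to f}(x_i)$ to $f$ and subtract it from $\theta_i$. The instance stays in its class and keeps its objective. Its run from zero is $Q^t-p$, where $Q^t$ is the original run from $p$, and the beliefs coincide.

## 4 Introducing Constraint Structure

A *pair* is an ordered pair $\alpha=(a,b)$ of distinct values, and $\bar\alpha=(b,a)$. A *restriction* is a binary function $g$ obtained from some $f\in\Gamma$ by choosing two positions, in either order, and fixing the others. For $\beta=(a',b')$, let
$$\Delta_g(\alpha,\beta)=g(a,a')+g(b,b')-g(a,b')-g(b,a').$$
The *link graph* has the pairs as vertices. It joins $\alpha$ to $\beta$, possibly equal, if $\Delta_g(\alpha,\beta)<0$ for some restriction $g$. Reversing all pairs is an automorphism of this graph.

- The class is **frustrated** if some $\alpha$ is connected to $\bar\alpha$ in the link graph.
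- A function has **fan-out** if, after adding suitable unary terms, it has exactly two minimizers and they differ in at least three positions.
- The class **branches** if some $f\in\Gamma$ has fan-out, or if $d\ge3$ and the link graph has an edge.

A *pattern* consists of two disjoint closed sets $A,B\subseteq[0,1]$. A class *realizes* it if, for some instance in the class and some $\xi>0$, Max-sum on every $\xi$-perturbation converges for all $\lambda\in A\setminus\{1\}$ and oscillates for all $\lambda\in B\setminus\{1\}$.

**Theorem 1.** *Let $\mathcal C=\mathcal C(\Gamma,d)$. "Almost all" refers to Lebesgue measure on the unary costs $\theta$, for any fixed choice of constraints.*

1. *If $\mathcal C$ is not frustrated and does not branch, then for almost all $\theta$, Max-sum converges for every $\lambda\in[0,1)$.*
2. *If $\mathcal C$ is frustrated and does not branch, then Max-sum converges on every instance for every $\lambda\in(0,1)$. The class realizes $A=\emptyset$, $B=\{0\}$.*
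3. *If $\mathcal C$ branches and is not frustrated, then for almost all $\theta$ there is a $\lambda_0<1$ such that Max-sum converges for every $\lambda\in[\lambda_0,1)$. The class realizes every pattern with $1\notin B$.*
4. *If $\mathcal C$ branches and is frustrated, then it realizes every pattern. In particular, some instance oscillates for every $\lambda\in[0,1)$.*

For example, the cost $|x-y|$ is in case 1 for $d=2$ and in case 3 for $d\ge3$. The Boolean matching penalties $(x_1+\dots+x_k-1)^2$ with $d=2$ are in case 2. The not-equal cost of graph coloring with $d\ge3$ is in case 4. In case 4 there are also instances on which undamped Max-sum converges, while every $\lambda\ge0.01$ oscillates.

**Theorem 2.** *If $\mathcal C$ branches and $0\le a<b<1$, then some instance in $\mathcal C$ has the following property. For some $\lambda\in(a,b)$, Max-sum converges and eventually selects the optimal solution. For every $\lambda\notin(a,b)$, it never selects an optimal solution.*

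We use two facts of Topkis [14]. For a totally ordered $D$, a function is submodular if and only if $\Delta_g(\alpha,\beta)\le0$ for all its restrictions $g$ and all increasing pairs $\alpha,\beta$. Minimizing a submodular function over some of its arguments preserves submodularity.

**Lemma 1.** *(a) The class is not frustrated if and only if some total order on $D$ makes all of $\Gamma$ submodular. Under such an order, no edge joins an increasing pair to a decreasing pair.*

*(b) If $\alpha$ and $\beta$ are each incident to an edge, then $\alpha$ is connected to $\beta$ or to $\bar\beta$.*

**Proof:** For fixed $g$ and $\beta=(a',b')$, we have $\Delta_g((a,b),\beta)=\psi(b)-\psi(a)$, where $\psi(c)=g(c,b')-g(c,a')$.

(a) Under a submodular order, $\Delta_g\ge0$ on an increasing and a decreasing pair, so there is no frustration. Conversely, suppose there is no frustration. Then reversal matches the components of the link graph in couples. Choose one component from each couple. The chosen pairs are the arcs of a tournament on $D$, and $\Delta_g\le0$ on any two arcs.

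For a fixed arc $\beta$, the numbers $\Delta_g(\alpha,\beta)$ sum to zero along any directed cycle, so each is zero. Thus $\Delta_g$ vanishes on every pair inside a strong component of the tournament. Any total order extending the order of the strong components makes $\Gamma$ submodular.

(b) Edges $\alpha\gamma$ and $\beta\gamma'$ give non-constant functions $\psi,\psi'$ associated with $\gamma,\gamma'$. Some two values are separated by both functions. Indeed, let $\psi(a)\ne\psi(b)$. If $\psi'(a)=\psi'(b)$, take $c$ with $\psi'(c)\ne\psi'(a)$, and use $\{a,c\}$ or $\{b,c\}$. Up to reversal, the resulting pair is adjacent to both $\gamma$ and $\gamma'$. □

## 5 Oscillation and Its Dependence on the Damping Factor

We first show that every branching class simulates networks of scalar signals. We then build a switch that detects the size of $\lambda$, and two oscillators that such switches turn off.

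### 5.1 Networks

For a bounded sequence $y$ on $\mathbb Z$, let
$$(Uy)(t)=\delta\sum_{k\ge0}\lambda^k\,y(t-1-\kappa-k).$$
After shifting time by $\kappa$, equation (1) reads $Q=Uy$. Here $y(t)=F(Q(t))$ for $t\ge0$, and $y(t)$ is the collection of initial messages for $t<0$.

We can write $(U^ny)(t)=\mathbb E\,y(t-X_n)$, where $X_n$ is a sum of $n$ independent positive delays. One delay has mean $\mu=\kappa+1/\delta$ and standard deviation $\nu\mu$, where
$$\nu=\frac{\sqrt\lambda}{1+\kappa\delta}$$
increases strictly from 0 to 1 with $\lambda$. The variable $X_1/\mu$ is stochastically dominated by $2$ plus a standard exponential variable. Moment and Chernoff bounds for it are therefore uniform in $\lambda$.

A *network* is a finite graph of maximum degree three, with loops and parallel edges allowed. Each node $v$ has a *field* $\theta_v$. Each edge, called a *wire*, has a sign $\varepsilon=\pm1$, a capacity $J>0$ and an integer length $n$. A wire gives two directed wires $e,\bar e$, and each of these has a *history* $s_e^0\in[-J_e,J_e]$. Write $e'\to e$ if $e'\ne\bar e$ and $e'$ enters the node that $e$ leaves.

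An *$\eta$-run* is a family of sequences $s_e$ with $s_e(t)=s_e^0$ for $t<0$ and, for $t\ge0$,
$$s_e(t)=\operatorname{clip}_{J_e}h_e(t),\qquad\Big|h_e(t)-\theta_v-\sum_{e'\to e}\varepsilon_{e'}U^{n_{e'}}s_{e'}(t)\Big|\le\eta.\tag{2}$$
Here $v$ is the node that $e$ leaves, and $\operatorname{clip}_J$ is the projection onto $[-J,J]$. We call $h_e$ the *input* of $e$. The directed wire is *locked* if $h_e\ge J_e+\eta$ from some time on, or $h_e\le-J_e-\eta$ from some time on.

The *spin* of a vector $q$ with respect to a pair $(a,b)$ is $q(b)-q(a)$. We call $a$ the plus value and $b$ the minus value.

**Lemma 2.** *Let $\mathcal C$ branch. There is an even $n_0$ with the following property. Consider a network whose positive wires have even lengths at least $n_0$. If $\mathcal C$ is frustrated, also allow negative wires, with lengths at least $n_0$ and of a parity determined by $\mathcal C$.*

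*For every $\eta>0$ there are an instance in $\mathcal C$ and a $\xi>0$ such that, for every $\xi$-perturbation and every $\lambda$, Max-sum determines an $\eta$-run satisfying:*

*(a) For each $e$, some variable has a belief whose spin is within $\eta$ of $s_e+\varepsilon_eU^js_{\bar e}$, for a fixed $0\le j\le n_e$. It selects its plus or minus value according to the sign of this spin.*

*(b) If deleting the wires locked in both directions leaves a forest, then Max-sum converges.*

**Proof:** *Pieces.* Let $M$ be large. An edge $\alpha\beta$ of the link graph gives a constraint that we call a *link*. Take the function witnessing the edge, and fill its fixed positions with fresh variables. Scale it and add unary terms so that, on $\alpha\times\beta$ and the fixed values, it costs $0$ when the two signs agree and $J$ when they differ. These four tuples are *allowed*. Add $M$ for each position whose value is outside its pair, or differs from its fixed value. On allowed tuples, a link maps an incoming spin $q$ to $\operatorname{clip}_Jq$.

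If $d=2$, some function has fan-out, with minimizers $x,y$. Scale it so that these two allowed tuples cost $0$ and all others cost at least $M$. Call the result a *junction*. Three positions with $x_i\ne y_i$ are its *ports*, with pairs $(x_i,y_i)$. Other positions and unused ports receive fresh variables. On allowed tuples, the spin leaving a port is the sum of the spins entering the other two.

Each port pair is incident to an edge of the link graph. Otherwise the cost of changing $x_i$ to $y_i$ would not depend on the other positions. This is impossible, since that change increases the cost at $x$ and the reverse change increases it at $y$. Without frustration, $x$ and $y$ are comparable in the order of Lemma 1, because $x\wedge y$ and $x\vee y$ are also minimizers. We may then take all port pairs increasing.

*Assembly.* If $d\ge3$, represent each node by a variable. Give all these variables the same pair, incident to an edge and increasing if there is no frustration. If $d=2$, represent each node by a junction. In both cases a unary term supplies the field.

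Represent a wire between pairs $\alpha$ and $\beta$ by a chain of links of its capacity. The chain follows a walk from $\alpha$ to $\beta$ for a positive wire, and from $\alpha$ to $\bar\beta$ for a negative wire. These walks exist by Lemma 1, and each can be lengthened by two.

For $d=2$ we can also change the parity. Route the walk through the first port pair, and insert three junctions there, used as passages $1\to2$, $2\to3$ and $3\to1$. We keep links at both ends of every chain, and use at least three pieces.

Consider a chain of $\ell$ pieces. From its first link to the first link of a following wire, a message is damped $\ell$ times if $d\ge3$, and $\ell+1$ times if $d=2$. This number is the length of the wire. All the stated lengths are therefore available for a suitable $n_0$.

Initialize the messages along $e$, after its first link, with spin $s_e^0$. Initialize the message entering that link with spin $\theta_v+\sum_{e'\to e}\varepsilon_{e'}s^0_{e'}$. Messages from fresh variables start at zero.

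*Forbidden tuples do not interfere.* Let $\xi\le1$. Call a value allowed if it occurs in an allowed tuple, and consider the algorithm restricted to allowed tuples and values. Its messages are bounded independently of $M$, $\lambda$ and $t$, because the outputs of links are bounded and every cycle contains a link.

Choose a constant $C$ exceeding the norms of the perturbed unary costs $\theta_i$ and of the initial messages. We claim by induction that the true messages agree with the restricted ones on allowed values, and that $Q(c)\ge Q(a)-C$ for $c$ forbidden and $a$ allowed. A forbidden tuple costs at least $M-O(1)$. So, for large $M$, each $R$ agrees with its restricted version on allowed values, and is strictly larger on forbidden values. Summation and damping preserve the claim. For large $M$, beliefs are also minimized only at allowed values.

*The run.* Let $h_e$ be the spin entering the first link of $e$, and let $s_e=\operatorname{clip}_{J_e}h_e$ for $t\ge0$. The perturbation changes the result of each operation by $O(\xi)$. Since $U$ is an average, each later piece of the wire receives a spin of modulus at most $J_e+O(\xi)$, and passes it on with error $O(\xi)$. This gives (2) for small $\xi$, uniformly in $\lambda$ and $t$. The variable following the first link gives (a).

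For small $\xi$, the first link of a locked wire eventually has a constant output spin. Under the hypothesis of (b), the remaining spins depend acyclically on these constants. They converge, since $U$ preserves convergence. Finally, because of the penalty $M$, the entire output of a link depends only on the allowed entries of its inputs. Every cycle contains a link, so the forbidden entries converge as well. □

Below, wires are positive and of length $n_0$, and fields and histories are zero, unless stated otherwise. We always choose $\eta$ last, as small as needed.

A *transparent tree* is a tree of wires whose capacities are so large that they never clip, with histories $s_e^0=\theta_v+\sum_{e'\to e}\varepsilon_{e'}s_{e'}^0$. Its equations are linear for all $t\in\mathbb Z$, up to $O(\eta)$. Hence the input of a wire leaving the tree is, up to $O(\eta)$, the sum of the tree's fields and of the signals on the other entering wires. Each signal is multiplied by its wire's sign and by $U^n$, where $n$ is the total length it has traveled.

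### 5.2 A Switch

A short pulse spreads out as it travels along a wire. It spreads more when $\lambda$ is larger, so its height on arrival measures $\lambda$.

**Lemma 3.** *Let $0\le\lambda_1<\lambda_2<1$. For every large even $L_0$ and every $K>0$, there is a network of positive wires with a distinguished variable and an output wire of capacity $K$. Call it "up" when the output is $K$ and the variable selects plus, and "down" when the output is $-K$ and the variable selects minus. Whatever returns along the output wire:*

- *For every $\lambda$, it is down for $0\le t\le L_0\mu/2$.*
- *For $\lambda\ge\lambda_2$, it is down for all $t\ge0$.*
- *For $\lambda\le\lambda_1$, it is up for all $t\ge2L_0\mu$.*

*Its only cycles are two loops, which are locked in both directions in the last two cases.*

**Proof:** Take a transparent tree in which a node $u$ is adjacent to a node $v$ and to two leaves. At each leaf attach a loop of capacity 1, with history $-1$ in both directions. At $v$ attach the output wire, with a small capacity $\omega$. At the end we scale all capacities and histories by $K/\omega$, which does not affect the timing. The distinguished variable lies on the wire $uv$.

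Also attach a path $z,z',v$, whose wires have a capacity $V$ chosen below. The directed wire $zz'$ has history $V$ and an even length $\ell$ within 1 of $\sqrt{L_0}$. The wire $z'v$ has length $L_0$. Up to $O(\eta)$, the path contributes to inputs and beliefs in the tree a pulse
$$P(t)=V\big(\Pr[X_{L_0+j}\le t]-\Pr[X_{L_0+j+\ell}\le t]\big)\ge0,\qquad 0\le j\le2n_0.$$

Put $t=\mu(L_0+x\sqrt{L_0})$, and let $Z$ be standard normal. By the central limit theorem,
$$P(t)=V\Pr[x-1<\nu Z\le x]+o(1)\qquad(L_0\to\infty).$$
This is uniform over all $x$ and $\lambda\ge\lambda_2$. It is also uniform over $x\in[1/4,3/4]$ and all $\lambda$, using Chebyshev's inequality when $\nu$ is small. The main term peaks at $x=1/2$, and the peak decreases strictly with $\lambda$.

Choose $V$ so that the peak is above 2 at $\lambda_1$ and below 2 at $\lambda_2$. There are then $\gamma,\zeta\in(0,1/4)$ such that, for large $L_0$:

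- $P\le2-2\gamma$ at all times if $\lambda\ge\lambda_2$;
- $P\ge2+2\gamma$ in the window $|x-1/2|\le\zeta$ if $\lambda\le\lambda_1$.

By Chebyshev's inequality, the first bound also holds for every $\lambda$ while $t\le L_0\mu/2$.

For small $\omega$ and $\eta$, each of the four directed loops $p$ has an input within $\gamma$ of
$$\sum_{q\ne\bar p}U^{n_{pq}}s_q+P,\qquad n_{pq}\le3n_0.$$
The input of the output wire and the distinguished belief have the same form, with all four loops in the sum. As long as $P\le2-2\gamma$, induction gives $h_p\le-1-\gamma$, and the switch is down.

Now let $\lambda\le\lambda_1$. By Markov's inequality, each of these loop delays is at most $\tau=30n_0\mu$ with probability at least $0.9$. Put $y_p=1+s_p\in[0,2]$. In the window,
$$y_p\ge\min\Big(2,\ \gamma+\sum_{q\ne\bar p}U^{n_{pq}}y_q\Big).$$
So all $y_p\ge\gamma$ there, and this lower bound at least doubles every $\lceil\tau\rceil$ steps until it reaches 2. The window has length $2\zeta\mu\sqrt{L_0}$. For large $L_0$, it therefore contains $\lceil\tau\rceil$ consecutive steps at which all $s_p=1$. From then on, induction gives $h_p\ge3\cdot0.8-\gamma>2$, and the switch is up. □

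### 5.3 Two Oscillators

Fix a closed set $A$ and an interval $I=[a,b]\subseteq[0,1]$ disjoint from it, with $a<b$.

A *hub* of depth $H$ is a transparent tree, consisting of a complete binary tree of depth $H$ and a *gate node* adjacent to its root. Each leaf has two free ports, giving $N=2^{H+1}$ ports in all. To these we will attach negative *long wires* of capacity at most 1, whose histories equal their capacities.

We attach up to two switches, with $K=2N$, to the gate node.

- If $b<1$, attach a switch with thresholds $b<b'<1$, where $[b,b']$ misses $A$.
- If $a>0$, attach a switch with thresholds $0\le a'<a$, where $[a',a]$ misses $A$, and negate all its histories. This negates its behavior.

The field of the gate node is $-K$ times the number of switches. For $\lambda\in I$ every switch eventually outputs $K$, and for $\lambda\in A$ some switch eventually outputs $-K$.

A long wire $p$ leaving the hub has input
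$$h_p=-\sum_{q\ne\bar p}U^{n_q+d_{pq}}s_q+g+O(\eta).\tag{3}$$
Here $q$ ranges over the long wires entering the hub, and $d_{pq}\le2Hn_0$ is the distance in the tree. The *gate term* $g$ is the sum over the switches of $U^{(H+2)n_0}(s_{\rm out}-K)$. By Lemma 2(a), a variable on the wire from the root to the gate node has a belief of the same form, with all $q$ included. Call it the *observer*.

The gate has three properties.

- **(G1)** At all times, $g\le0$.
- **(G2)** For $\lambda\in I\setminus\{1\}$, we have $|g(t)|\le1$ for $t\ge t_0=CH\mu$. The constant $C$ depends on neither $H$, $\lambda$ nor the long wires. Indeed, with $L_0$ the larger switch parameter, $|g(t)|\le4K\Pr[X_{(H+2)n_0}>t-2L_0\mu]$, and Chernoff's bound applies. The same holds for the observer's gate term.
- **(G3)** For $\lambda\in A\setminus\{1\}$, we have $\limsup g\le-2N$. Thus all long wires leaving the hub are locked, as are the loops of the switches.

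By (G3) and Lemma 2(b), Max-sum converges for $\lambda\in A\setminus\{1\}$ in both constructions below. To prove oscillation, it suffices to show that the observer's spin is above $1$ and below $-1$ infinitely often.

**Lemma 4.** *Let $\mathcal C$ branch, and let $\lambda^*\in I$ with $\lambda^*<1$. Then $\mathcal C$ realizes $(A,I')$ for some closed neighborhood $I'$ of $\lambda^*$ in $I$.*

**Proof:** Let $L$ be a large multiple of 20, and let $H=\lceil3\log_2L\rceil+1$. Take two hubs, and join each leaf to its copy by two negative long wires. In each pair of sibling leaves, one leaf uses length $L$ and capacity $c$. The other uses length $1.1L$ and capacity $1-c$. We choose $c\in[0.7,0.8]$ below.

This network does not require frustration. Negating the fields at the nodes of the second hub and its switches, and all signals leaving those nodes, gives an equivalent network with only positive wires.

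Fix $\lambda=\lambda^*$. Suppose that $s_q=J_qw$ before time $t$ on all long wires, for a common sequence $w$ of signs. By the symmetry of the tree, the $N/4-1$ sibling pairs not containing the leaf of $p$ contribute to (3) the amount
$$-(N/2-2)\,\mathbb E\,w(t-X).$$
The law of $X$ does not depend on $p$. Its distribution function is $\Phi=c\Phi_1+(1-c)\Phi_2$, where $\Phi_1$ and $\Phi_2$ do not depend on $c$. They are mixtures of the laws of $X_{L+O(\log L)}$ and of $X_{1.1L+O(\log L)}$, respectively. Up to probability $e^{-\Omega(L)}$, they are supported in $(1\pm0.01)L\mu$ and $(1.1\pm0.01)L\mu$.

We can choose $c$ so that
$$|\Phi(j)-1/2|\ge L^{-2}\quad\text{for every integer }j.\tag{4}$$
For $j>1.01L\mu$, we have $\Phi(j)>0.6$. For each of the $O(L)$ smaller positive $j$, we have $\Phi(j)=c\Phi_1(j)+e^{-\Omega(L)}$. A violation then requires $\Phi_1(j)\ge1/2$, and excludes a set of $c$ of measure $O(L^{-2})$. The total excluded measure tends to zero.

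Let $T$ be the least integer with $\Phi(T)>1/2$, so that $0.99L\mu\le T\le1.01L\mu+1$. Define $w(t)=1$ for $t<0$, and $w(t)=(-1)^{k+1}$ for $t=kT+r$ with $k\ge0$ and $0\le r<T$.

We have $w(t-X)=-w(t)$ whenever $r<X\le r+T$. If $r\le T/2$, this event has probability at least $\Phi(T)-e^{-\Omega(L)}$. If $r>T/2$, it has probability at least $1-\Phi(T-1)-e^{-\Omega(L)}$. By (4),
$$-w(t)\,\mathbb E\,w(t-X)\ge2L^{-2}-e^{-\Omega(L)}\qquad(t\ge0).$$
The law of $X$ is continuous in $\lambda$ in total variation. So, with the same $w$, the left side is at least $L^{-2}$ for all $\lambda$ near $\lambda^*$.

The main term of $h_p(t)$ thus has sign $w(t)$ and modulus at least $L$. The remaining three wires and the error $O(\eta)$ contribute at most 4 in modulus. For $t<T$, the gate term does not oppose $w(t)=-1$, by (G1). For $t\ge T$, its modulus is at most 1 by (G2), since $T>t_0$ for large $L$. By induction, $s_p=J_pw$ at all times.

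When $r=\lfloor T/2\rfloor$, each long-wire delay in the observer's belief lies in $(r,r+T]$ with probability close to 1. Its spin then has sign $w(t)$ and modulus at least $N/4$. □

This oscillator relies on time being discrete. The next one uses frustration, and works uniformly as $\lambda\to1$.

**Lemma 5.** *Let $\mathcal C$ branch and be frustrated, and let $I=[a,1]$ with $a\ge1/2$. Then $\mathcal C$ realizes $(A,I)$.*

**Proof:** Take one hub with $H=7$, so that $N=256$. At each leaf attach a negative loop of capacity 1 and of large length $L$, with the parity required by Lemma 2. Put $\sigma=\sqrt L\,\nu\mu$ and $m=L\mu/\sigma\ge\sqrt L$. For $\lambda\ge1/2$, $\nu$ is bounded away from zero. Hence $\sigma\to\infty$ and $t_0/\sigma\to0$ as $L\to\infty$, uniformly in $\lambda$.

*Reduction to one signal.* Fix $j\ge0$. Along any sequence with $L\to\infty$ and $\lambda\in[1/2,1)$, the characteristic function of $(X_{L+j}-L\mu)/\sigma$ tends to $e^{-u^2/2}$. For $|u|\le\pi\sigma$, its modulus is at most
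$$\Big(1+\frac{4\sigma^2}{L}\sin^2\frac{u}{2\sigma}\Big)^{-L/2}\le\Big(1+\frac{2u^2}{\pi^2}\Big)^{-1}.$$
Fourier inversion and dominated convergence give the local limit theorem. By Scheffé's lemma, the total variation distance between $X_{L+j}$ and a rounding of $L\mu+\sigma Z$ tends to zero. This is uniform in $\lambda$ and in the offset used for rounding.

Measure time in units of $\sigma$. Let $\varphi$ be the standard normal density, and define
$$S(t)=\frac1N\sum_ps_p(\lfloor\sigma t\rfloor)\in[-1,1],\qquad Y=\varphi*S.$$
For large $L$ and $t\ge0.1$, every input (3), and the observer's spin, is within 4 of $-NY(t-m)$. The omitted wire, the normal approximation, the gate term and $O(\eta)$ each account for at most 1. Since $N/30>5$,
$$S(t)=-\operatorname{sign}Y(t-m)\quad\text{whenever }t\ge0.1\text{ and }|Y(t-m)|\ge1/30.\tag{5}$$
We also use the following consequence of $2\Pr[|Z|<0.9]-1>1/4$:
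$$\text{if }S=\epsilon\in\{\pm1\}\text{ on }(x-0.9,\,x+0.9),\text{ then }\epsilon Y(x)>1/4.\tag{6}$$

*Every change of sign produces another.* Say that there is a *front* at $t_1\ge0$ if, for some sign $\epsilon$,
$$S=\epsilon\ \text{ on }(t_1-m+1.1,\ t_1-0.1),\qquad S=-\epsilon\ \text{ on }(t_1+0.1,\ t_1+10).$$
Nothing is assumed between these intervals. Since $S=1$ for $t<0$, (5) and (6) give a front at $0$.

Given a front, translate it to $0$ and assume $\epsilon=1$. By (6), $Y>1/4$ on $[-m+2,-1]$ and $Y<-1/4$ on $[1,9]$. For $|x|\le1$, differentiating the convolution gives
$$Y'(x)\le-\varphi(x+0.1)-\varphi(x-0.1)+0.2\max|\varphi'|+4\varphi(9)<-1/3.$$
The last two terms account for the unknown values of $S$ on $[-0.1,0.1]$ and outside $(-10,10)$. We used $\varphi(1.1)>0.21$ and $\max|\varphi'|<0.25$.

Thus $Y$ has a unique zero $x_0\in(-1,1)$, and $Y\ge1/30$ on $[-m+2,\,x_0-0.1]$. By (5), $S=-1$ on $[2,\,m+x_0-0.1]$, and hence on all of $(0.1,\,m+x_0-0.1)$.

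Now (6) and the derivative bound give $Y\le-1/30$ on $[x_0+0.1,\,x_0+10]$. By (5), $S=1$ on $(m+x_0+0.1,\,m+x_0+10)$. So there is a front of the opposite sign at $m+x_0$.

There are therefore infinitely many fronts. The observer's spin is above $N/4-4$ and below $-N/4+4$ infinitely often. □

**Proposition 1.** *A branching class realizes every pattern with $1\notin B$. If it is also frustrated, it realizes every pattern.*

**Proof:** Each point of $B$ has an interval neighborhood $I$ in $[0,1]$ that misses $A$. Apply Lemma 4 at the points below 1, and Lemma 5 at the point 1. Finitely many of the resulting neighborhoods cover $B$. Take the disjoint union of their instances. For $\lambda\in A\setminus\{1\}$ every component converges, and for $\lambda\in B\setminus\{1\}$ some component oscillates. □

**Proposition 2.** *Every frustrated class realizes $A=\emptyset$, $B=\{0\}$.*

**Proof:** Take one node with a negative loop of capacity 1 and history $1/2$ in both directions. Represent the node by a variable of degree two, and the loop by links as in Lemma 2. The argument that excludes forbidden tuples applies unchanged.

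A slightly perturbed link maps each spin $q\in[-3/4,3/4]$ to $q$ plus a small constant. With $\lambda=0$, one turn around the cycle therefore maps $q$ to $c-q$, for a small constant $c$ depending on the direction. The two spins arriving at the node alternate together, forever, between values near $-1/2$ and values near $1/2$. □

**Proof of Theorem 2:** Choose $\lambda^*\in(a,b)$, and take two separate switches. The first has thresholds $\lambda^*<b$, and its output wire ends at a node with field $K$. The second has thresholds $a<\lambda^*$, and its output wire ends at a node with field $-K$. Let the parameter $L_0$ of the first be at least four times that of the second. Take the unperturbed instance of Lemma 2. All wires are positive, so its unique optimum uses plus values throughout the first switch and minus values throughout the second.

If $\lambda\ge b$, the first switch is always down. If $\lambda\le a$, then at every time either the first switch is down or the second is up. In both cases the optimum is never selected.

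If $\lambda=\lambda^*$, the first switch ends up and the second stays down. Max-sum converges by Lemma 2(b), and the pulses vanish in the limit. Each limiting spin is zero or has the optimal sign, and each wire carries a non-zero spin in at least one direction. So every limiting belief is minimized only at the optimal value. □

## 6 Convergence Guarantees

### 6.1 Classes That Do Not Branch

**Lemma 6.** *If the class does not branch, then $\|F(Q)-F(Q')\|\le\|Q-Q'\|$.*

**Proof:** If the link graph has no edges, every constraint is a sum of unary terms and $F$ is constant. Otherwise $d=2$ and no constraint has fan-out. Each component of $F$ then contains at most one message $R$. It suffices to show that $R_{f\to i}(a)-R_{f\to i}(b)$ is 1-Lipschitz in $Q$.

Outside finitely many hyperplanes, the two minima are attained at unique tuples $x$ and $y$. Add the unary terms $Q_{j\to f}$, $j\ne i$, to $f$. At position $i$, add a term that equalizes the two minima and is large on all other values. The result has exactly the minimizers $x$ and $y$, so they differ in at most one position $j\ne i$.

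Locally, the difference is therefore a constant, or a constant plus $Q_{j\to f}(x_j)-Q_{j\to f}(y_j)$. Both are 1-Lipschitz, and continuity completes the proof. □

**Proposition 3.** *If the class does not branch, Max-sum converges for every $\lambda\in(0,1)$.*

**Proof:** The iterates are bounded. Let $y_t=Q^{t+1}-Q^t$ and $\rho=\limsup\|y_t\|$. By a diagonal argument, a limit of time shifts gives a bounded solution of the recurrence in (1) on all of $\mathbb Z$, with $\|y_0\|=\rho$ and all $\|y_t\|\le\rho$. By Lemma 6, it satisfies $y_t=\lambda y_{t-1}+\delta z_t$ with $\|z_t\|\le\rho$.

Take a linear functional $\ell$ of norm one with $\ell(y_0)=\rho$. Since $\lambda>0$, we obtain successively $\ell(y_t)=\rho$ for all $t<0$. Boundedness forces $\rho=0$.

Thus any cluster point $Q^*$ of the original run is a fixed point of $F$. By Lemma 6, $\max(\|Q^t-Q^*\|,\|Q^{t-1}-Q^*\|)$ does not increase. It tends to zero along a subsequence, so $Q^t\to Q^*$. □

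### 6.2 Classes That Are Not Frustrated

Order $D=\{1,\dots,|D|\}$ as in Lemma 1, and describe the messages by the coordinates $z=(Q_{i\to f}(k)-Q_{i\to f}(k+1))$.

In these coordinates $F$ is monotone. Indeed, $z\le z'$ means that each $Q'_{j\to f}-Q_{j\to f}$ is non-increasing on $D$. Then
$$f(x)+\sum_{j\ne i}\big((1-u)Q_{j\to f}(x_j)+uQ'_{j\to f}(x_j)\big)$$
is submodular in $(x,u)$, where $u\in\{0,1\}$. Minimizing over all arguments except $x_i$ and $u$ gives $R(k)-R(k+1)\le R'(k)-R'(k+1)$.

Adding $-sk$ to every $\theta_i(k)$ replaces $F$ by $F_s=F+s\mathbf 1$. Let $z_s$ be the solution of
$$\dot z=F_s(z)-z,\qquad z(0)=0.$$
We use the Müller–Kamke comparison theorem [15]. For a monotone Lipschitz map $F_s$, if $\dot y\le F_s(y)-y$ and $y\le z_s$ at some time, then $y\le z_s$ at all later times.

**Lemma 7.** *For almost every $s$, the solution $z_s(t)$ converges to a fixed point $z^*$ of $F_s$. Moreover, there are a weighted maximum norm $\|\cdot\|_v$ and a $\rho<1$ such that $\|F_s(z)-z^*\|_v\le\rho\|z-z^*\|_v$ for all $z$ near $z^*$.*

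**Proof:** We first show that, coordinatewise,
$$\limsup_{t\to\infty}z_s(t)\le\liminf_{t\to\infty}z_{s'}(t)\qquad\text{for }s<s'.\tag{7}$$
Let $\gamma=s'-s$. Let $C>0$ bound the moduli of the coordinates of $F_s$, and hence of $z_s$. Put $\epsilon=\min(1/2,\gamma/(2C))$.

For $c\in[1-\epsilon,1]$, the function $y(t)=z_s(ct)$ satisfies $\dot y\le F_{s'}(y)-y$. So $z_s(ct)\le z_{s'}(t)$. Fix a large $t$, and let $W(a)$ be the coordinatewise maximum of $z_s$ on $[a,t]$. For $a\in[(1-\epsilon)t,t]$ we have shown that
$$z_s(t)\le W(a)\le z_{s'}(t).$$

Choose $k>0$ with $2Ce^{-k}\le\gamma/2$. The identity
$$z_s(\tau)=e^{-k}z_s(\tau-k)+\int_0^ke^{-r}F_s(z_s(\tau-r))\,dr$$
gives $W(a+k)\le F_s(W(a))+(\gamma/2)\mathbf 1$ whenever $a+k\le t$.

The function $W$ is bounded and non-increasing, and $[(1-\epsilon)t,t]$ contains $\lfloor\epsilon t/k\rfloor$ consecutive intervals of length $k$. For large $t$, one of them satisfies $W(a)\le W(a+k)+(\gamma/2)\mathbf 1$. Then $W(a)\le F_{s'}(W(a))$. Comparison with the constant function $W(a)$ shows that $z_{s'}\ge W(a)\ge z_s(t)$ at all times after $t$. This proves (7).

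In each coordinate, the open intervals between $\liminf z_s$ and $\limsup z_s$ are disjoint for different $s$. So $z_s$ converges, necessarily to a fixed point, for all but countably many $s$. The function $Z(s)=\liminf_tz_s(t)$ is monotone, and hence differentiable almost everywhere.

Fix an $s$ with both properties, and put $z^*=Z(s)$ and $v=Z'(s)\ge0$. For small $y$ we have $F(z^*+y)=F(z^*)+G(y)$, where $G$ is continuous, monotone and positively homogeneous. Take difference quotients in $F(Z(s'))+s'\mathbf 1=Z(s')$, as $s'\to s$ from either side through parameters with convergent solutions. This gives
$$G(v)=v-\mathbf 1,\qquad G(-v)=-v+\mathbf 1.$$
Since $G(v)\ge0$, we have $v\ge\mathbf 1$. Put $\|y\|_v=\max_j|y_j|/v_j$ and $\rho=1-1/\max_jv_j$. Monotonicity and homogeneity give $\|G(y)\|_v\le\rho\|y\|_v$. □

**Proposition 4.** *If the class is not frustrated, then for almost all $\theta$, Max-sum converges for every $\lambda$ sufficiently close to 1. If the class also does not branch, then for almost all $\theta$ it converges for every $\lambda\in[0,1)$.*

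**Proof:** The exceptional sets of $\theta$ are analytic, and hence measurable. By Fubini's theorem, it suffices to treat the parameters $s$ of Lemma 7.

Choose an open $\|\cdot\|_v$-ball around $z^*$ on which the estimate of Lemma 7 holds. Once two consecutive iterates lie in it, all later ones do. Their distances $e_t$ from $z^*$ satisfy $e_{t+1}\le\lambda e_t+\delta\rho e_{t-\kappa}$, and so tend to zero.

The solution $z_s$ lies in this ball at some finite time $T$. Iteration (1) is Euler's method for $z_s$ with step $\delta$, where for $\kappa=1$ the map $F_s$ is evaluated at a point $O(\delta)$ away. Since $F_s$ is bounded and Lipschitz, the error up to time $T+1$ is $O(\delta)$. For all small $\delta$, two consecutive iterates therefore lie in the ball.

Now suppose that the class does not branch. By Proposition 3, only $\lambda=0$ remains. Work in the norm of Lemma 6. Choose $r>0$ and $n$ such that the closed $r$-ball around $z^*$ lies inside the ball above, and $F_s^n$ maps it into the $r/2$-ball.

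If $\|z-z^*\|=r'\ge r$, let $y$ be the point at distance $r$ from $z^*$ on the segment to $z$. Then
$$\|F_s^n(z)-z^*\|\le\|z-y\|+r/2=r'-r/2.$$
So every orbit of $F_s$ enters the $r$-ball and converges to $z^*$. For $\kappa=1$, the run consists of two interleaved orbits of $F_s$. □

**Proof of Theorem 1:** Case 1 is Proposition 4. Case 2 follows from Propositions 2 and 3, and case 3 from Propositions 1 and 4. Case 4 is Proposition 1. □

## 7 Conclusion

For finite-valued classes closed under positive scaling and unary terms, frustration and branching determine what a constant damping factor can guarantee. Sufficient damping overcomes either property alone, for almost all unary costs in the case of branching. It cannot overcome both together. In every branching class, a larger factor can destroy convergence, and no finite list of factors is guaranteed to match the anytime result of the best one.

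These are worst-case statements, and the convergence guarantees come without rates. The oscillating instances are large and use the freedom to place unary terms inside constraints, so they do not contradict the trends observed on random benchmarks in [3]. Two questions remain open: how small the instances of case 4 can be, and whether the classification changes when agents adapt their own factors from local information.
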